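\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}

\begin{document}

\centerline{\large Admissibility of Quasi-Bayes Rules for Weak GMM}
\medskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{Abstract}

{\small Andrews and Mikusheva (2022) showed that quasi-Bayes rules are limits of Bayes rules in the Gaussian limit experiment for weakly identified GMM, which leaves open whether they are admissible. We prove that under a finitely supported prior a unique quasi-Bayes rule is admissible, for any bounded loss, number of moments and covariance function. For a prior with a positive continuous density on a connected domain, and moments that are Lipschitz in mean square, we prove that the quasi-posterior is admissible under the logarithmic score if and only if the rank of the covariance function exceeds the number of moments by at most four. Inadmissibility extends to H\"older moments of infinite rank, such as those of quantile IV. With a scalar parameter, smooth moments and prior, and excess rank at least nine, it also holds under integrated squared error for the distribution function.}

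\section{Introduction}

When a GMM model is weakly identified, the usual efficiency theory gives no guidance on how to use the data. Andrews and Mikusheva (2022), henceforth AM, derive a Gaussian process limit experiment for this case. Their central finding is that the quasi-Bayes rules of Kim (2002) and Chernozhukov and Hong (2003) are limits of Bayes rules in this experiment, and they recommend these rules on that basis.

For strictly convex losses, being a limit of Bayes rules is necessary for admissibility (Brown, 1986). It is not sufficient: the usual estimator of a normal mean is such a limit in every dimension, and is dominated from dimension three on. Since quasi-Bayes corresponds to a flat prior on a nuisance parameter whose dimension is often large or infinite, the gap matters. Later work shows that GMM is inadmissible when identification strength is bounded, and proposes quasi-Bayes as an alternative, but expressly does not claim that this alternative is admissible (Andrews and Mikusheva, 2024). This paper studies when it is, in general nonlinear models and with no bound on identification strength.

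We first strengthen the conclusion of AM to admissibility for every finitely supported prior. For any bounded loss, a rule whose risk nowhere exceeds that of a quasi-Bayes rule must itself be quasi-Bayes, so a unique quasi-Bayes rule is admissible. The number of support points, the number of moments and the covariance function are arbitrary. Under a strictly convex loss, the result carries over to feasible rules in large samples.

For continuous priors the answer depends on the \emph{excess rank} $D$, which is the rank of the covariance function minus the number of moments. If $D\le4$, then under every prior the quasi-posterior is admissible for the logarithmic score, and quasi-posterior means of bounded targets are admissible for squared error. For the logarithmic score the bound is exact. If the prior has a positive continuous density on a connected domain, the moments are Lipschitz in mean square, and $D\ge5$, we construct a rule with strictly smaller risk at every parameter value.

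The construction also covers moments that are only H\"older of order $\nu$, provided $D>2+2/\nu$, and so applies to the quantile IV example of AM. With a scalar parameter, smooth moments and prior, and $D\ge9$, it improves on the quasi-posterior distribution function under integrated squared error. We do not settle admissibility of the quasi-posterior mean of a finite-dimensional target when the prior is continuous and $D\ge5$.

Section 2 describes the setting. Section 3 gives the admissibility results, and Section 4 gives the inadmissibility results and discusses related work. Section 5 treats feasible rules. Proofs are in the Appendix.

\section{Limit Experiment and Quasi-Bayes Rules}

\subsection{The Gaussian Process Experiment}

The data are i.i.d., and the structural parameter $\theta^*$ solves $\E[\phi(X,\theta^*)]=0\in\R^k$. AM model the distribution of the data as a sequence $P_{n,f}$ that is differentiable in quadratic mean at $P_0$ with score $f$. Under $P_0$ the moment condition holds on a set $\Theta_0$, which we take to be a compact metric space. On this set the scaled sample moments $g_n=n^{-1/2}\sum_i\phi(X_i,\cdot)$ converge to
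\begin{equation}\label{eq:exp}
g=m+G,\qquad G\sim\mathcal{GP}(0,\Sigma),\qquad m(\theta^*)=0,
\end{equation}
where $m(\cdot)=\E_{P_0}[f(X)\phi(X,\cdot)]$. Theorem 1 of AM shows that risks attainable in (\ref{eq:exp}) bound attainable asymptotic risks from below.

Except in Section 5 we work directly with (\ref{eq:exp}). Throughout, $\Sigma$ is known and continuous, each $\Sigma(\theta,\theta)$ is nonsingular, and $G$ has paths in the space $\CC$ of continuous functions from $\Theta_0$ to $\R^k$. Let $\HH$ be the reproducing kernel Hilbert space of $\Sigma$, and let $\HH_\theta=\{m\in\HH:m(\theta)=0\}$. The parameter space is $\{(\theta^*,m):\theta^*\in\Theta_0,\ m\in\HH_{\theta^*}\}$. We write $\PP_m$ and $\E_m$ for the law of $g$ and its expectation. The laws $\PP_m$ have the same null sets. The excess rank
\[
D=\dim\HH-k=\dim\HH_\theta\in\{0,1,\ldots,\infty\}
\]
is the dimension of the nuisance parameter.

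\paragraph{Special Case: Finite $\Theta_0$} If $\Theta_0$ has $r$ points and the $rk\times rk$ covariance matrix is nonsingular, then $D=(r-1)k$. $\square$

\paragraph{Example: Quantile IV} The moments of Chernozhukov and Hansen (2005) are $(\mathbb{I}\{Y\le\alpha+W\beta\}-\tau)Z$, where we take $W$ scalar and the first instrument constant. When the other instruments are irrelevant under $P_0$, the set $\Theta_0$ is the curve on which $\alpha$ equals the $\tau$-quantile $\alpha(\beta)$ of $Y-W\beta$. We index it by $\beta$ in a compact interval. If $(Y,W)$ has a positive density on $\R^2$, the functions $\mathbb{I}\{Y\le\alpha(\beta)+W\beta\}-\tau$ are linearly independent, because they jump across different lines. Thus $D=\infty$. $\square$

\subsection{Admissibility}

Let $\pi$ be a probability measure on $\Theta_0$, and let $Q(\theta)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta)$. The quasi-posterior $\Pi_g$ has density
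\[
q(\theta|g)=\frac{\exp\{-Q(\theta)/2\}}{\int\exp\{-Q/2\}\,d\pi}
\]
with respect to $\pi$. Given an action space $\mathcal{A}$ and a measurable loss $L(a,\theta^*)$, a rule $s$ is \emph{quasi-Bayes} if it almost surely minimizes $\int L(a,\theta)\,d\Pi_g(\theta)$. It is \emph{unique} if the minimizer is almost surely unique. Rules may be randomized. We say that $\tilde s$ is \emph{as good as} $s$ if
\[
\E_m[L(\tilde s,\theta^*)]\le\E_m[L(s,\theta^*)]\quad\text{for all }\theta^*\in\Theta_0,\ m\in\HH_{\theta^*}.
\]
The rule $s$ is admissible if equality then holds everywhere.

A researcher may also report the whole quasi-posterior. This is the quasi-Bayes rule when actions are densities with respect to $\pi$ and the loss is the logarithmic score $L(a,\theta)=-\log a(\theta)$. Its risk is finite, since $|\log q|\le\sup Q/2$. We write a competing density as $qe^\eta$, and identify densities that agree $\pi$-almost everywhere.

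\begin{definition}
The quasi-posterior is admissible if every measurable $\eta:\Theta_0\times\CC\to[-\infty,\infty)$ with
\begin{equation}\label{eq:eta}
\int e^{\eta(\theta,g)}d\Pi_g(\theta)\le1\ \text{ a.s.},\qquad \E_m[\eta(\theta,g)]\ge0\ \text{ for all }\theta\in\Theta_0,\ m\in\HH_\theta,
\end{equation}
is zero $\pi\times\PP_0$-almost everywhere.
\end{definition}

This property has consequences for many other losses. Call $L$ \emph{exp-concave} if $\mathcal{A}$ is convex and, for some $c>0$, $e^{-cL(\cdot,\theta)}$ is concave for all $\theta$. An example is squared error $\|a-r(\theta)\|^2$ for a bounded target $r$ and a bounded convex $\mathcal{A}$.

\begin{lemma}\label{lem:exp}
Suppose the quasi-posterior is admissible and $L$ is bounded and exp-concave. Then any rule as good as a quasi-Bayes rule is itself quasi-Bayes.
\end{lemma}

The proof uses a known consequence of exp-concavity, the central condition of van Erven et al.\ (2015).

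\section{Conditions for Admissibility}

\subsection{Discrete Priors}

For compact convex $\mathcal{A}$ and a bounded, continuous, strictly convex loss, AM show under regularity conditions that the quasi-Bayes rule and its risk are pointwise limits of Bayes rules and their risks.\footnote{See Theorem 8 in Appendix C of the July 2021 arXiv version. Theorem 7 there shows that the approximating Bayes rules are admissible among rules with continuous risk. It does not cover their limit.} Our first result concerns the limit itself.

\begin{theorem}\label{thm:finite}
Let $L$ be bounded.
\begin{itemize}
\item[(a)] If $\pi$ has finite support, any rule as good as a quasi-Bayes rule is itself quasi-Bayes. In particular, a unique quasi-Bayes rule is admissible. The quasi-posterior is admissible as well.
\item[(b)] If $\Theta_0$ is finite and $\pi$ has full support, every quasi-Bayes rule is admissible, whether or not it is unique.
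\item[(c)] For any sequence $\theta_1,\theta_2,\ldots$ in $\Theta_0$ there are $\varepsilon_r>0$, not depending on $L$, such that the first two claims in (a) hold whenever $\pi\{\theta_1,\ldots,\theta_r\}\ge1-\varepsilon_r$ for infinitely many $r$.
\end{itemize}
\end{theorem}

No convexity is needed, and $D$ is unrestricted. Taking a dense sequence in (c) shows that every model, including one with $D=\infty$, has full-support priors whose unique quasi-Bayes rules are admissible for all bounded losses.

\paragraph{Special Case: Finite $\Theta_0$, continued} Here quasi-Bayes is generalized Bayes for a flat prior on each of $r$ subspaces of dimension $(r-1)k$. One might expect a Stein effect once this dimension is large, but Theorem \ref{thm:finite} shows that none occurs. The proof follows Blyth (1951) in truncating the flat priors. We truncate to a large convex set which, near each subspace, is a cylinder over that subspace. The total effect on the comparison between values of $\theta$ is then exponentially small, while the volume of the set grows polynomially. The idea for such a set comes from many-body scattering theory (Graf, 1990; Yafaev, 1993). $\square$

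\subsection{Low Excess Rank}

When $D$ is small, no restriction on the prior is needed.

\begin{theorem}\label{thm:low}
If $D\le4$, the quasi-posterior is admissible for every prior $\pi$. Hence a unique quasi-Bayes rule for a bounded exp-concave loss is admissible.
\end{theorem}

Informally, the number four arises as follows. Replacing the flat prior on each $\HH_\theta$ by a normal prior with variance $1/\lambda$ changes the log quasi-posterior by order $\lambda$. This costs order $\lambda^2$ per unit of prior mass, and the total mass is of order $\lambda^{-D/2}$. The product vanishes with $\lambda$ if $D<4$, and a scale mixture handles $D=4$.

\section{Inadmissibility under Continuous Priors}

\subsection{The Critical Rank}

We now let the prior be continuous. When the identified set is a curve or surface, we identify it with the set that parameterizes it.

\begin{ass}\label{ass}
$\Theta_0$ is the closure of a bounded, connected, open set $\Theta^\circ\subset\R^p$. The prior has a Lebesgue density that is positive and continuous on $\Theta^\circ$. For some $\nu\in(0,1]$ and $C<\infty$, $\E\|G(\theta)-G(\tilde\theta)\|^2\le C\|\theta-\tilde\theta\|^{2\nu}$ on $\Theta_0$.
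\end{ass}

The main step is to find a function whose mean is zero at every parameter value, but whose quasi-posterior mean is negative.

\begin{lemma}\label{lem:zeta}
Suppose Assumption \ref{ass} holds and $D>2+2/\nu$. There are a bounded measurable $\zeta:\Theta_0\times\CC\to\R$ and a constant $C$ such that, for $J(g)=-\int\zeta(\theta,g)\,d\Pi_g(\theta)$:
\begin{itemize}
\item[(a)] $\E_m[\zeta(\theta,g)]=0$ for all $\theta\in\Theta_0$ and $m\in\HH_\theta$;
\item[(b)] $\int\zeta^2d\Pi_g\le CJ(g)$ for all $g$, and $\PP_0\{J>0\}>0$.
\end{itemize}
\end{lemma}

Tilting the quasi-posterior by $\zeta$ then lowers its risk.

\begin{theorem}\label{thm:high}
Suppose Assumption \ref{ass} holds and $D>2+2/\nu$, where $D=\infty$ is allowed. For all small $\rho>0$, the density proportional to $q\,e^{\rho\zeta}$ has strictly smaller logarithmic risk than $q$ at every $(\theta^*,m)$.
\end{theorem}

Theorems \ref{thm:low} and \ref{thm:high} together give a full answer for Lipschitz moments.

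\begin{corollary}\label{cor:iff}
Under Assumption \ref{ass} with $\nu=1$, the quasi-posterior is admissible if and only if $\dim\HH\le k+4$.
\end{corollary}

The criterion does not involve the dimension of $\theta$, the shape of the prior, or any feature of $\Sigma$ other than its rank.

The contrast with Theorem \ref{thm:finite} has a geometric source. The function $\zeta$ records a flow of mass toward large values of $g$. While labeled by $\theta$, mass can move only in the $k$ directions $\Sigma(\cdot,\theta)$, and it can change label cheaply only where the moments are of moderate size at both labels. With finitely many labels, this confines it. With a continuum of labels, it can change label in small steps while the large part of $g$ is rotated to keep its zero at the current label. On each trip around $\Theta_0$ it picks up a bounded displacement, and repeated trips spread it over as many dimensions as $D$ allows.

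\paragraph{Example: Quantile IV, continued} Suppose also that $Z$ is bounded, $\E[ZZ']$ is nonsingular, $\E|W|<\infty$, and $Y$ has a bounded density given $W$. Changing the slope from $\beta$ to $\tilde\beta$ at a fixed intercept alters the event $\{Y\le\alpha(\beta)+W\beta\}$ on a set of probability at most $C|\beta-\tilde\beta|$. Moving the intercept to restore probability $\tau$ alters it by no more than that, since events with a common slope are nested. So Assumption \ref{ass} holds with $\nu=1/2$ for any positive continuous prior density. As $D=\infty$, the quasi-posterior in (\ref{eq:exp}) is inadmissible for any number of instruments. By Theorem \ref{thm:finite}, its counterpart on any finite grid is admissible. $\square$

\subsection{Squared Error Loss}

The logarithmic score is unbounded, but inadmissibility does not hinge on this. Let $\Theta_0=[0,1]$, let $\mathcal{A}\subset L_2[0,1]$ be the compact convex set of distribution functions, and take
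\begin{equation}\label{eq:crps}
L(a,\theta)=\int_0^1\big(a(u)-\mathbb{I}\{\theta\le u\}\big)^2du.
\end{equation}
This loss is bounded, continuous and strictly convex, as in the limit-of-Bayes theorem of AM. It equals twice the check loss of the quantiles of $a$, integrated over all quantile levels (Gneiting and Ranjan, 2011). The quasi-Bayes rule is $s(g)(u)=\Pi_g[0,u]$.

\begin{theorem}\label{thm:crps}
Suppose $\Theta_0=[0,1]$, $\Sigma$ is infinitely differentiable, $\pi$ has a positive continuously differentiable density, and $D\ge9$. Under (\ref{eq:crps}), some rule has strictly smaller risk than the quasi-Bayes rule at every $(\theta^*,m)$.
\end{theorem}

Thus Theorem \ref{thm:finite}(a) cannot be extended to all priors, even for bounded quadratic losses. We do not claim that nine is the best threshold here, that $2+2/\nu$ is best for $\nu<1$, or that the risk gains are large.

\paragraph{Related Admissibility Results} For weak GMM, Andrews and Mikusheva (2024) show that GMM is inadmissible under bounded identification strength, and Andrews and Mikusheva (2026) remove the bound for two-stage least squares. Fairall and Glinnan (2026) show that hierarchical quasi-posterior means minimize an integrated quasi-posterior risk in (\ref{eq:exp}). These results do not decide whether quasi-Bayes can be dominated.

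Stone (1981) is a precursor of Theorem \ref{thm:finite}. He proves admissibility of a particular rule for selecting among finitely many normal linear models, under a loss that combines fit and complexity. A critical dimension of four also appears in the linear control problem (Zaman and Stein, 1981; Berger et al., 1982). Montiel Olea et al.\ (2026) extend the admissibility half of that result, and use Gaussian scale mixtures in the boundary case, as we do for Theorem \ref{thm:low}. Our proof of Theorem \ref{thm:high} is guided by the link between admissibility and recurrence (Brown, 1971; Eaton, 1992) and by the finite-energy flow criterion for transience (Lyons, 1983), but it does not invoke those results.

\section{Feasible Procedures}

In practice $\Theta_0$ and $\Sigma$ are unknown. Let the prior have finite support $T$ in the original parameter space. Let $s_n$ be the quasi-Bayes rule based on $Q_n(\theta)=g_n(\theta)'\widehat\Sigma_n(\theta,\theta)^{-1}g_n(\theta)$, where $\widehat\Sigma_n$ is the sample covariance.

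\begin{corollary}\label{cor:feasible}
Suppose $T_0=T\cap\Theta_0$ is nonempty and $\mathcal{A}$ is a compact convex subset of a Euclidean space. For each $\theta\in T$, suppose $\phi(X,\theta)$ has a finite nonsingular variance under $P_0$, and $L(\cdot,\theta)$ is continuous and strictly convex. Let $\tilde s_n$ be any sequence of rules with
\[
\limsup_{n\to\infty}\E_{P_{n,f}}\big[L(\tilde s_n,\theta^*)-L(s_n,\theta^*)\big]\le0
\]
for all $\theta^*\in T_0$ and all scores $f$ with $\E_{P_0}[f(X)\phi(X,\theta^*)]=0$. Then $\tilde s_n-s_n\to0$ in probability under every $P_{n,f}$.
\end{corollary}

The competitor may use the full sample and knowledge of $P_0$, and it need not have a limit distribution.

\section{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and A. Mikusheva (2016), ``Conditional Inference with a Functional Nuisance Parameter,'' \emph{Econometrica}, 84, 1571--1612

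Andrews, I. and A. Mikusheva (2022), ``Optimal Decision Rules for Weak GMM,'' \emph{Econometrica}, 90, 715--748; arXiv:2007.04050

Andrews, I. and A. Mikusheva (2024), ``GMM is Inadmissible Under Weak Identification,'' arXiv:2204.12462

Andrews, I. and A. Mikusheva (2026), ``AI in Econometric Theory: An Example,'' arXiv:2610.35831

Berger, J.O., L.M. Berliner and A. Zaman (1982), ``General Admissibility and Inadmissibility Results for Estimation in a Control Problem,'' \emph{Annals of Statistics}, 10, 838--856

Blyth, C.R. (1951), ``On Minimax Statistical Decision Procedures and Their Admissibility,'' \emph{Annals of Mathematical Statistics}, 22, 22--42

Brown, L.D. (1971), ``Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems,'' \emph{Annals of Mathematical Statistics}, 42, 855--903

Brown, L.D. (1986), \emph{Fundamentals of Statistical Exponential Families}, Institute of Mathematical Statistics

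Chernozhukov, V. and C. Hansen (2005), ``An IV Model of Quantile Treatment Effects,'' \emph{Econometrica}, 73, 245--261

Chernozhukov, V. and H. Hong (2003), ``An MCMC Approach to Classical Estimation,'' \emph{Journal of Econometrics}, 115, 293--346

Eaton, M.L. (1992), ``A Statistical Diptych: Admissible Inferences---Recurrence of Symmetric Markov Chains,'' \emph{Annals of Statistics}, 20, 1147--1179

Fairall, D. and T. Glinnan (2026), ``Quasi-Bayesian Hierarchical Models,'' arXiv:2606.31930

Gneiting, T. and R. Ranjan (2011), ``Comparing Density Forecasts Using Threshold- and Quantile-Weighted Scoring Rules,'' \emph{Journal of Business and Economic Statistics}, 29, 411--422

Graf, G.M. (1990), ``Asymptotic Completeness for $N$-Body Short-Range Quantum Systems: A New Proof,'' \emph{Communications in Mathematical Physics}, 132, 73--101

Kim, J.Y. (2002), ``Limited Information Likelihood and Bayesian Analysis,'' \emph{Journal of Econometrics}, 107, 175--193

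Lyons, T. (1983), ``A Simple Criterion for Transience of a Reversible Markov Chain,'' \emph{Annals of Probability}, 11, 393--402

Montiel Olea, J.L., M. Plagborg-M{\o}ller and C.K. Wolf (2026), ``Optimal Policy With Noisy Sufficient Statistics,'' arXiv:2610.40582

Stone, C.J. (1981), ``Admissible Selection of an Accurate and Parsimonious Normal Linear Regression Model,'' \emph{Annals of Statistics}, 9, 475--485

Van der Vaart, A.W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press

Van Erven, T., P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson (2015), ``Fast Rates in Statistical and Online Learning,'' \emph{Journal of Machine Learning Research}, 16, 1793--1861

Yafaev, D. (1993), ``Radiation Conditions and Scattering Theory for $N$-Particle Hamiltonians,'' \emph{Communications in Mathematical Physics}, 154, 523--554

Zaman, A. and C. Stein (1981), ``Admissibility in Four But Not in Five Dimensions of the Diffuse Prior Bayes Rule for the Control Problem,'' Caltech Social Science Working Paper 391
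\par}

\subsection*{Appendix A: Proofs}

\paragraph{Notation} Multiplying $g(\theta)$ by $\Sigma(\theta,\theta)^{-1/2}$ preserves $Q$, $D$ and our smoothness conditions. We therefore take $\Sigma(\theta,\theta)=I_k$, and write $w(\theta)=e^{-\|g(\theta)\|^2/2}$. Since $\int w\,d\pi\le1$, we have $q\ge w$.

The map $K_\theta z=\Sigma(\cdot,\theta)z$ is an isometry from $\R^k$ into $\HH$, with adjoint $m\mapsto m(\theta)$. Its range $V_\theta$ is the orthogonal complement of $\HH_\theta$. As in Andrews and Mikusheva (2016), define $h_\theta g=g-K_\theta g(\theta)$ for $g\in\CC$. On $\HH$ this is the orthogonal projection onto $\HH_\theta$. If $m\in\HH_\theta$, then under $\PP_m$ the vector $g(\theta)$ is standard normal and independent of $h_\theta g$.

Lebesgue measure on $\R^k$ and on finite-dimensional subspaces of $\HH$ is scaled so that $e^{-\|x\|^2/2}$ integrates to one. For a quasi-Bayes rule $s$ and a competitor $\tilde s$, let $\Delta(\theta,g)$ be $L(\tilde s,\theta)-L(s,\theta)$ averaged over any randomization. Then $\int\Delta\,d\Pi_g\ge0$ almost surely, and $\tilde s$ is quasi-Bayes if and only if equality holds almost surely. The constant $C$ may change from line to line.

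\paragraph{Proof of Lemma \ref{lem:exp}} Fix $g$, a minimizer $a_0$ of the quasi-posterior loss, and $a\in\mathcal{A}$. Put $d=L(a,\cdot)-L(a_0,\cdot)$. Comparing $a_0$ with $(1-t)a_0+ta$ and using exp-concavity gives $\int\log(1-t+te^{-cd})\,d\Pi_g\le0$ for $t\in[0,1]$. Differentiating at $t=0$ gives $\int e^{-cd}d\Pi_g\le1$. By Jensen's inequality this survives averaging over randomization. So if $\tilde s$ is as good as $s$, then $\eta=-c\Delta$ satisfies (\ref{eq:eta}), and $\Delta=0$ almost everywhere. $\square$

\begin{lemma}\label{lem:convex}
Let $M_1,\ldots,M_r$ be subspaces of a Euclidean space $N$, and let $P_M$ denote orthogonal projection onto $M$. There are $\varepsilon>0$ and a symmetric convex set $\Gamma$, lying between the centered balls of radii $1$ and $\sqrt2$, such that for every $j$ and every $y$ within distance $\varepsilon$ of $M_j$,
\[
y\in\Gamma\iff P_{M_j}y\in\Gamma.
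\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:convex}} Let $\mathcal{M}$ consist of $N$ and all intersections of the $M_j$. By compactness there is $c\in[0,1)$ such that $\|P_My\|\le c\|y\|$ whenever $M\in\mathcal{M}$ and $y\in M_j$ is orthogonal to $M\cap M_j$. Hence
\[
\|P_My\|^2\le(1-c^2)\|P_{M\cap M_j}y\|^2+c^2\|y\|^2\quad\text{for all }y\in M_j.
\]
Put $\gamma=(1-c^2)/2$ and
\[
\Gamma=\{y:\|P_My\|^2\le2-\gamma^{\dim M}\text{ for all }M\in\mathcal{M}\}.
\]
This set is symmetric and convex, and lies between the two balls. Let $y_0=P_{M_j}y$. The constraints with $M\subseteq M_j$ take the same value at $y$ and $y_0$, so both points satisfy them if either lies in $\Gamma$. In that case $\|y_0\|^2\le2$. For $M\not\subseteq M_j$ we have $\dim(M\cap M_j)\le\dim M-1$, and therefore
\[
\|P_My_0\|^2\le(1-c^2)(2-\gamma^{\dim M-1})+2c^2=2-2\gamma^{\dim M}.
\]
So $y_0$ satisfies the remaining constraints with a fixed margin. For small $\varepsilon$, $y$ satisfies them too. $\square$

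\paragraph{Proof of Theorem \ref{thm:finite}} Let $T\subseteq\Theta_0$ be finite, let $N$ be the span of $\{V_\theta:\theta\in T\}$, and apply Lemma \ref{lem:convex} to the subspaces $M_\theta=N\cap\HH_\theta$, $\theta\in T$. Almost surely there is a unique $x\in N$ that agrees with $g$ on $T$. It is standard normal under $\PP_0$, and $d\PP_m/d\PP_0=e^{\langle m,x\rangle-\|m\|^2/2}$ for $m\in N$. For $t>0$ and $\theta\in T$ define
\[
F_\theta=\int_{M_\theta\cap t\Gamma}e^{\langle m,x\rangle-\|m\|^2/2}dm,\qquad F=\int_{t\Gamma}e^{\langle m,x\rangle-\|m\|^2/2}dm,
\]
using Lebesgue measure on $M_\theta$ and on $N$ respectively. Let $Z$ be standard normal on $N$. Symmetry of $\Gamma$ gives $F\ge\Pr\{Z\in t\Gamma\}$, which exceeds $1/2$ for large $t$. Completing the square, with $x$ held fixed,
\[
F_\theta=w(\theta)e^{\|x\|^2/2}\Pr\{h_\theta(x+Z)\in t\Gamma\},\qquad F=e^{\|x\|^2/2}\Pr\{x+Z\in t\Gamma\}.
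\]
By Lemma \ref{lem:convex}, the two events can differ only if $\|x(\theta)+Z(\theta)\|>\varepsilon t$ and $\|h_\theta(x+Z)\|\le\sqrt2\,t$. Integrating separately over $V_\theta$ and $M_\theta$ gives
\begin{equation}\label{eq:err}
\E_0\big[(1+Q(\theta))\,|F_\theta-w(\theta)F|\big]\le Ct^{\dim M_\theta}\,\E\big[(1+\|Z_1\|^2)\mathbb{I}\{\|Z_1+Z_2\|>\varepsilon t\}\big],
\end{equation}
where $Z_1,Z_2$ are independent $N(0,I_k)$. The right side tends to zero as $t\to\infty$.

(a) Let $T$ be the support of $\pi$. Consider any function $\Delta$ with $|\Delta(\theta,g)|\le C(1+Q(\theta))$ and $\E_m\Delta(\theta,g)\le0$ for $\theta\in T$, $m\in\HH_\theta$, and with $\int\Delta\,d\Pi_g\ge0$ almost surely. By (\ref{eq:err}) and Fubini's theorem, for large $t$,
\begin{equation}\label{eq:blyth}
0\le\tfrac12\E_0\!\int\! w\Delta\,d\pi\le\E_0\Big[F\!\int\! w\Delta\,d\pi\Big]=\sum_{\theta\in T}\pi\{\theta\}\!\int_{M_\theta\cap t\Gamma}\!\E_m\Delta(\theta,g)\,dm+o(1).
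\end{equation}
The sum is nonpositive, so $\int\Delta\,d\Pi_g=0$ almost surely. Taking $\Delta$ to be the loss difference proves the claims for bounded losses.

Next let $\eta$ satisfy (\ref{eq:eta}). So does $\eta_1=\log\{(1+e^\eta)/2\}$, since $\eta_1\ge\eta/2$. On $T$ we have $-\log2\le\eta_1\le Q(\theta)/2-\log\pi\{\theta\}$ almost surely, because $q\ge w$. Also $\int(-\eta_1)\,d\Pi_g\ge\int(1-e^{\eta_1})\,d\Pi_g\ge0$, and the first inequality is strict unless $\eta_1=0$ on $T$. Taking $\Delta=-\eta_1$ above shows that $\eta=0$ on $T$ almost surely.

(b) Now $M_\theta=\HH_\theta$. Letting $t\to\infty$ in (\ref{eq:blyth}) shows that, for each $\theta$, the nonpositive function $m\mapsto\E_m\Delta(\theta,g)$ integrates to zero over $\HH_\theta$. It is continuous, so it vanishes.

(c) For $T=\{\theta_1,\ldots,\theta_r\}$, choose $t$ so that $F\ge1/2$ and (\ref{eq:err}) is at most $1/r$ for every $\theta\in T$. Put $\varepsilon_r=1/(r\,\E_0F)$, where $\E_0F$ is the volume of $t\Gamma$. Let $\tilde s$ be as good as $s$. If $\pi(T)\ge1-\varepsilon_r$, then $T$ and its complement each contribute at most $\sup|\Delta|/r$ to $\E_0[F\int w\Delta\,d\pi]$. So $\E_0\int w\Delta\,d\pi\le4\sup|\Delta|/r$ for infinitely many $r$, and $\tilde s$ is quasi-Bayes. $\square$

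\paragraph{Proof of Theorem \ref{thm:low}} Here $g$ is a normal vector in $\HH$ with identity covariance. For $n\ge2$ and $y\ge0$ put
\[
u_n(y)=\frac1{\log n}\int_{1/n}^1e^{-\lambda y/4}\,\frac{d\lambda}{\lambda},\qquad F_n=u_n^2.
\]
Then $F_n\to1$ pointwise. Also $F_n(y)=\int e^{-\lambda y/2}d\mu_n(\lambda)$ for a probability measure $\mu_n$ on $[1/n,1]$, so $F_n$ is decreasing and log-convex. Write $a=F_n(\|h_\theta g\|^2)$ and $c=F_n(\|g\|^2)$, with norms taken in $\HH$. Under the finite measure $\int\lambda^{-D/2}N(0,(\lambda^{-1}-1)I)\,d\mu_n(\lambda)$ for $m\in\HH_\theta$, the marginal density of $g$ is $w(\theta)a$.

Let $\eta$ satisfy (\ref{eq:eta}), and let $\Psi=a\log(a/c)-a+c=\sup_b\{ab-c(e^b-1)\}$. Taking $b=\eta/2$ gives
\[
a\eta\le2\Psi+c(e^\eta-1)-c(e^{\eta/2}-1)^2.
\]
We integrate this against $w\,d\pi\,dg$. The functions $c$ and $ce^\eta$ are integrable by (\ref{eq:eta}), and so is $\Psi$, as shown below. Hence the positive part of $a\eta$ is integrable, and by Fubini's theorem and (\ref{eq:eta}) the integral of $a\eta$ is nonnegative. Since $c$ does not depend on $\theta$, the integral of $c(e^\eta-1)$ is nonpositive. Thus
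\begin{equation}\label{eq:hell}
\iint F_n(\|g\|^2)(e^{\eta/2}-1)^2\,w\,d\pi\,dg\le2\iint\Psi\,w\,d\pi\,dg.
\end{equation}

Put $y=\|h_\theta g\|^2$, so that $\|g\|^2=y+Q(\theta)$. Log-convexity gives $0\le\log(a/c)\le Q(\theta)|F_n'(y)|/F_n(y)$. Therefore
\[
\Psi\le\tfrac12a\log^2(a/c)\le2Q(\theta)^2u_n'(y)^2.
\]
Since $|u_n'(y)|\le\min\{1,y^{-1}e^{-y/(4n)}\}/\log n$, the right side of (\ref{eq:hell}) is at most
\[
\frac{C}{\log^2n}\Big(1+\int_1^\infty y^{D/2-3}e^{-y/(2n)}dy\Big).
\]
For $D\le4$ this is $O(1/\log n)$. By Fatou's lemma, $\eta=0$ almost everywhere. The second claim follows from Lemma \ref{lem:exp}. $\square$

\bigskip
The proof of Lemma \ref{lem:zeta} rests on a device for changing labels. For a Borel function $p\ge0$ on $\CC$, write $I_\theta p(g)=\int p(g+K_\theta z)\,dz$. Call a function \emph{$V_\theta$-invariant} if it is unchanged by translations in $V_\theta$. Fix a probability density $\kappa$ on $\R^k$ that is the square of a smooth nonnegative function supported in the unit ball.

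Let $\theta,\tilde\theta$ be such that $\Sigma(\theta,\tilde\theta)$ is nonsingular, and write its polar decomposition as $RA$, with $R$ orthogonal and $0<A\le I$. Put $K=K_\theta R$ and $\tilde K=K_{\tilde\theta}$, so that $K^*\tilde K=A$. For $g\in\CC$ define
\[
\ell(g)=(I+A)^{-1}\big(R'g(\theta)+g(\tilde\theta)\big),\qquad Sg=g-(K+\tilde K)\ell(g).
\]

\begin{lemma}\label{lem:cross}
\begin{itemize}
\item[(a)] $S$ is unchanged if $\theta$ and $\tilde\theta$ are swapped, and $S^2$ is the identity. On $\HH$, $S$ is orthogonal and maps $V_\theta$ onto $V_{\tilde\theta}$. On $\CC$, $h_{\tilde\theta}S=Sh_\theta$.
\item[(b)] Let $\psi:\CC\to[0,1]$ be Borel and $V_\theta$-invariant. With $\ell=\ell(g)$, put
\begin{gather*}
p^1(g)=\kappa(\ell)\psi(g),\qquad p^2(g)=2^{-k}\kappa(\ell/2)\psi(g-\tilde K\ell/2),\\
p^3(g)=\kappa(\ell)\psi(g-\tilde K\ell).
\end{gather*}
Then $\psi=I_\theta p^1$, $\ I_{\tilde\theta}p^1=I_{\tilde\theta}p^2$, $\ I_\theta p^2=I_\theta p^3$ and $\ I_{\tilde\theta}p^3=\psi\circ S$.
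\item[(c)] If $\|(h_\theta g)(\tilde\theta)\|\le M$ wherever $\psi>0$, then $\|g(\theta)\|$ and $\|g(\tilde\theta)\|$ are at most $M+3$ wherever one of $p^1,p^2,p^3$ is positive.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:cross}} Note that $\ell(Kz)=\ell(\tilde Kz)=z$.

(a) Swapping the points replaces $(K,\tilde K,\ell)$ by $(\tilde KR',KR',R\ell)$, which leaves $S$ unchanged. Since $\ell(Sg)=-\ell(g)$, $S^2$ is the identity. Since $(K+\tilde K)^*(K+\tilde K)=2(I+A)$, on $\HH$ the map $S$ is the identity minus twice the projection onto the range of $K+\tilde K$. Finally, $SKz=-\tilde Kz$ and $(Sg)(\tilde\theta)=-R'g(\theta)$. Hence both $h_{\tilde\theta}Sg$ and $Sh_\theta g$ equal $Sg+\tilde KR'g(\theta)$.

(b) As $R$ is orthogonal, we may use $K$ in place of $K_\theta$ in $I_\theta$. Let $u$ have density $\kappa$. In each integral, change variables to the argument of $\kappa$ and use the invariance of $\psi$. This gives
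\begin{align*}
I_\theta p^1(g)&=\psi(g),& I_{\tilde\theta}p^1(g)=I_{\tilde\theta}p^2(g)&=\E\,\psi(g-\tilde K\ell+\tilde Ku),\\
I_{\tilde\theta}p^3(g)&=\psi(g-\tilde K\ell),& I_\theta p^2(g)=I_\theta p^3(g)&=\E\,\psi(g-\tilde Ku).
\end{align*}
By invariance, $\psi(g-\tilde K\ell)=\psi(Sg)$.

(c) Let $e(g)=(h_\theta g)(\tilde\theta)=g(\tilde\theta)-AR'g(\theta)$. At a point where one of the three functions is positive, $\|\ell\|\le2$ and $\psi(g-\tilde Ku)>0$ for some $\|u\|\le1$. Since $e(\tilde Ku)=(I-A^2)u$, we get $\|e(g)\|\le M+1$. Now use $R'g(\theta)=\ell-(I+A)^{-1}e(g)$ and $g(\tilde\theta)=A\ell+(I+A)^{-1}e(g)$. $\square$

\paragraph{Proof of Lemma \ref{lem:zeta}} Fix an integer $D_0$ with $2+2/\nu<D_0\le D$.

\emph{Step 1: directions.} The spaces $V_\theta$, $\theta\in\Theta^\circ$, span a dense subspace of $\HH$. So we can choose $\theta^0,\ldots,\theta^{D_0}\in\Theta^\circ$ and $z_1,\ldots,z_{D_0}\in\R^k$ such that the $K_{\theta^l}z_l$ are linearly independent modulo $V_{\theta^0}$. Join each $\theta^{l-1}$ to $\theta^l$ by a polygonal path in $\Theta^\circ$, called a leg.

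We shift the whole path by $\omega$, which ranges over an open ball $\Omega$ around $0\in\R^p$. Put $\theta_0=\theta^0+\omega$ and $v_l=K_{\theta^l+\omega}z_l$. We take $\Omega$ so small that the shifted paths stay in a compact subset of $\Theta^\circ$, and the Gram matrix of the $h_{\theta_0}v_l$ has a uniformly bounded inverse. Let $\Lambda g\in\R^{D_0}$ be this inverse applied to the vector with entries $z_l'(h_{\theta_0}g)(\theta^l+\omega)$. Then $\Lambda$ is uniformly bounded on $\CC$, vanishes on $V_{\theta_0}$, and satisfies
\[
\Lambda v=\xi\qquad\text{for }v=\textstyle\sum_l\xi_lv_l.
\]
From now on $\xi$ is uniform on the unit ball of $\R^{D_0}$. All functions below are jointly Borel in $(g,\omega,\xi)$. Constants do not depend on $(g,\omega,\xi)$ or on the indices $t,j,i$.

\emph{Step 2: tours.} For each integer $t\ge t_0$, cut every leg into $\lceil t^{1/\nu}\rceil$ pieces of equal length. Tour $t$ runs through the cut points from $\theta_0$ to the end of the shifted path, and returns through the same points. Denote its points by $\theta_{t,0},\ldots,\theta_{t,n_t}$, where $n_t=2D_0\lceil t^{1/\nu}\rceil$. By Assumption \ref{ass},
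\[
\|K_{\theta_{t,j+1}}-K_{\theta_{t,j}}\|\le C/t.
\]
Choose $t_0$ so that $\|\Sigma(\theta_{t,j},\theta_{t,j+1})-I\|\le1/2$ throughout. Let $S_{t,j}$ be the map of Lemma \ref{lem:cross} for the pair $(\theta_{t,j},\theta_{t,j+1})$, and put $U_{t,j}=S_{t,j-1}\cdots S_{t,0}$. This map is orthogonal on $\HH$ and takes $V_{\theta_0}$ onto $V_{\theta_{t,j}}$. Because the tour retraces its steps, $U_{t,n_t}$ is the identity, as is $U_{t,0}$.

Define $N_{t,j}g=(h_{\theta_{t,j}}U_{t,j}g)(\theta_{t,j+1})$ for $j<n_t$. If $m\in\HH_\theta$, then $m(\tilde\theta)=(K_{\tilde\theta}-K_\theta)^*m$. Hence
\begin{equation}\label{eq:N}
\|N_{t,j}m\|\le C\|m\|_{\HH}/t\quad\text{for all }m\in\HH.
\end{equation}
The variance of a continuous linear functional of $G$ is the squared norm of its restriction to $\HH$. So $N_{t,j}G$ is centered normal with variance at most $(C/t)^2I$. Put
\[
\psi_*(g)=\mathbb{I}\{\|\Lambda g\|\le M\text{ and }\|N_{t,j}g\|\le M\text{ for all }t,j\}.
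\]
This function is $V_{\theta_0}$-invariant. As $n_t$ grows polynomially, the Gaussian tail bound and a union bound give $\PP_0\{\psi_*>0\}\ge1/2$ for a large constant $M$.

\emph{Step 3: a chain of functions.} Put
\[
\psi_{t,j}(g)=\psi_*(U_{t,j}^{-1}g-tv),\qquad b_{t,j}=\sum_{l:\ l\lceil t^{1/\nu}\rceil\le j}\xi_lv_l.
\]
The function $\psi_{t,j}$ is $V_{\theta_{t,j}}$-invariant, and $\psi_{t,j+1}=\psi_{t,j}\circ S_{t,j}$. The term $\xi_lv_l$ enters $b_{t,j}$ when the tour reaches $\theta^l+\omega$, so $b_{t,j+1}-b_{t,j}\in V_{\theta_{t,j+1}}$.

Apply Lemma \ref{lem:cross}(b) to $\psi_{t,j}$ and the pair $(\theta_{t,j},\theta_{t,j+1})$, and evaluate the three resulting functions at $g-b_{t,j}$. Translation commutes with each $I_\theta$. So the identities of the lemma now lead from $\psi_{t,j}(\cdot-b_{t,j})$ to
\[
\psi_{t,j+1}(\cdot-b_{t,j})=\psi_{t,j+1}(\cdot-b_{t,j+1}).
\]
Successive tours also link up. Indeed $b_{t,n_t}=v$ and $b_{t+1,0}=0$, and $\psi_{t,n_t}(g-v)=\psi_*(g-(t+1)v)=\psi_{t+1,0}(g)$.

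List all these functions in order as $p_0,p_1,\ldots$, three for each step. In a step from $\theta$ to $\tilde\theta$, the three functions pass from label $\theta$ to $\tilde\theta$, back to $\theta$, and again to $\tilde\theta$. We thus have points $\gamma_i$ on the unshifted path such that $p_i$ passes from $\gamma_i+\omega$ to $\gamma_{i+1}+\omega$, and
\begin{equation}\label{eq:link}
I_{\gamma_i+\omega}\,p_{i-1}=I_{\gamma_i+\omega}\,p_i\qquad\text{for all }i\ge1.
\end{equation}

\emph{Step 4: bounds.} If $\psi_{t,j}(g)>0$, then $\|(h_{\theta_{t,j}}g)(\theta_{t,j+1})\|\le M+t\|N_{t,j}v\|\le C$ by (\ref{eq:N}). The $b_{t,j}$ are bounded in $\HH$. So Lemma \ref{lem:cross}(c) gives
\begin{equation}\label{eq:supp}
Q(\gamma_i+\omega)\le C\ \text{ and }\ Q(\gamma_{i+1}+\omega)\le C\quad\text{wherever }p_i(g)>0.
\end{equation}
Suppose $p_i$ belongs to step $j$ of tour $t$ and $p_i(g)>0$. Then $\psi_{t,j}(g-b)>0$ for some $b$ with $\|b\|_{\HH}\le C$. Since $U_{t,j}$ is orthogonal on $\HH$, this implies $\|\Lambda U_{t,j}^{-1}g-t\xi\|\le C$. The vector $\Lambda U_{t,j}^{-1}g$ does not depend on $\xi$. Hence, for all $g$ and $\omega$,
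\begin{equation}\label{eq:small}
{\Pr}_\xi\{p_i(g)>0\}\le Ct^{-D_0}.
\end{equation}
Let $\bar p_i(g,\omega)=\E_\xi\,p_i(g)$ for $\omega\in\Omega$, and zero for other $\omega$. Since $p_i\le C$ and $i+1\le Ct^{1+1/\nu}$,
\begin{equation}\label{eq:decay}
\bar p_i\le C(i+1)^{-\sigma},\qquad\sigma=\frac{D_0}{1+1/\nu}>2.
\end{equation}

\emph{Step 5: the function $\zeta$.} Fix $\delta$ with $0<\delta<\min\{\sigma-2,1/2\}$. Put $c_i=1-(i+1)^{-\delta}$ and $d_i=c_{i+1}-c_i$. Then $c_0=0$, and $d_i$ is decreasing and of exact order $(i+1)^{-1-\delta}$. Writing $\pi(\theta)$ for the prior density, define
\[
\zeta(\theta,g)=\frac1{w(\theta)\pi(\theta)}\sum_{i\ge1}c_i\,(\bar p_i-\bar p_{i-1})(g,\theta-\gamma_i),
\]
with $\zeta=0$ where all terms vanish. By (\ref{eq:supp}) and the choice of $\Omega$, the leading factor is bounded wherever some term is nonzero. By (\ref{eq:decay}) the series converges uniformly, so $\zeta$ is bounded.

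Let $m\in\HH_\theta$. The conditional mean of $\zeta(\theta,g)$ given $h_\theta g$ is
\[
\int e^{-\|z\|^2/2}\zeta(\theta,h_\theta g+K_\theta z)\,dz.
\]
The Gaussian factor cancels $1/w(\theta)$. By (\ref{eq:supp}) the integral runs over a bounded set, so we may integrate term by term. Each term gives zero by (\ref{eq:link}), applied with $\omega=\theta-\gamma_i$. This proves (a).

Let $P_i(g)=\int\bar p_i(g,\omega)\,d\omega$ and $J_0=\sum_{i\ge0}d_iP_i$. Summation by parts gives
\[
\int\zeta w\,d\pi=\sum_{i\ge1}c_i(P_i-P_{i-1})=-J_0,\qquad\text{so}\qquad J=\frac{J_0}{\int w\,d\pi}\ge J_0.
\]
Put $y_i=(\bar p_i+\bar p_{i-1})(g,\theta-\gamma_i)$. By (\ref{eq:decay}) and the choice of $\delta$, $\sum_{i\ge1}y_i/d_i\le C$. The Cauchy--Schwarz inequality then gives $(\sum y_i)^2\le C\sum d_iy_i$. Integrating over $\theta$ yields $\int\zeta^2w\,d\pi\le CJ_0$, which is the inequality in (b).

Finally, $I_{\theta_0}p_0=\psi_*(\cdot-t_0v)$. This is positive with positive $\PP_0$-probability, because $t_0v\in\HH$. Since $g(\theta_0)$ has a positive density given $h_{\theta_0}g$, we get $\E_0p_0>0$. Hence $\E_0J\ge d_0\E_0P_0>0$. $\square$

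\paragraph{Proof of Theorem \ref{thm:high}} Take $\rho$ with $\rho\sup|\zeta|\le1$ and $\rho C\le1/2$, for $C$ as in Lemma \ref{lem:zeta}(b). Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\int e^{\rho\zeta}d\Pi_g\le1-\rho J+\rho^2CJ\le1-\rho J/2.
\]
By Lemma \ref{lem:zeta}(a), the risk of the tilted density minus that of $q$ is
\[
-\rho\,\E_m\zeta(\theta^*,g)+\E_m\log\int e^{\rho\zeta}d\Pi_g\le-\frac\rho2\,\E_mJ.
\]
This is negative, because $J\ge0$, $\PP_0\{J>0\}>0$, and $\PP_m$ is equivalent to $\PP_0$. $\square$

\paragraph{Proof of Theorem \ref{thm:crps}} We repeat the construction with $\nu=1$ and $D_0=9$, changing $\psi_*$ so that $\zeta$ is differentiable in $\theta$. Let $\WW$ be the Sobolev space of functions from $[0,1]$ to $\R^k$ with two square-integrable derivatives. Since $\Sigma$ is smooth, $G$ is a centered Gaussian element of $\WW$. The embeddings $\HH\subset\WW\subset C^1$ are continuous.

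\emph{Step 1: operator bounds.} If $g\in\WW$ vanishes at $\theta$, then $Sg=g-(K+\tilde K)(I+A)^{-1}g(\tilde\theta)$ vanishes at $\tilde\theta$, and
\[
\|Sg\|_\WW\le(1+C|\theta-\tilde\theta|)\|g\|_\WW.
\]
Tours have bounded length, and each $S$ is an isometry of $\HH$. Splitting $g=h_\theta g+K_\theta g(\theta)$, we see that products of consecutive maps $S_{t,j}$ within a tour, in either direction, are uniformly bounded on $\WW$.

The quantities $S_{t,j}$, $\ell$, $\tilde K$, $h_{\theta_0}$, $v$ and $b_{t,j}$ are continuously differentiable in $\omega$, with uniformly bounded derivatives in the norms induced by $\WW$. Here we use that polar factors depend smoothly on a matrix within $1/2$ of the identity. The product rule gives $\|\partial_\omega U_{t,j}^{-1}\|\le Cn_t\le Ct$.

\emph{Step 2: a smooth cutoff.} Take smooth functions $\chi,\chi_\Omega$ with values in $[0,1]$. Let $\chi$ equal one on $[0,1]$ and zero on $[2,\infty)$, and let $\chi_\Omega\not\equiv0$ have compact support in $\Omega$. Put
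\[
\psi_*(g)=\chi_\Omega(\omega)^2\,\chi\big(\|h_{\theta_0}g\|_\WW^2\big)^2\quad\text{for }g\in\WW,
\]
and $\psi_*=0$ off $\WW$. This function is $V_{\theta_0}$-invariant. Where it is positive, $\Lambda g=\Lambda h_{\theta_0}g$ and $N_{t,j}g=(U_{t,j}h_{\theta_0}g)(\theta_{t,j+1})$ are uniformly bounded. A centered Gaussian law charges every ball around zero, so $\PP_0\{\psi_*>0\}>0$ whenever $\chi_\Omega(\omega)>0$. Steps 3--5 of the proof of Lemma \ref{lem:zeta} need only these properties, and remain valid.

\emph{Step 3: derivatives.} Fix $g\in\WW$, and let $p_i$ belong to step $j$ of tour $t$. Up to a constant, $\sqrt{p_i}$ is the product of $\chi_\Omega(\omega)$, a smooth compactly supported function of $\ell(g-b_{t,j})$, and $\chi(\|h_{\theta_0}y\|_\WW^2)$. Here
\[
y=U_{t,j}^{-1}\big(g-b_{t,j}-\lambda\tilde K\ell(g-b_{t,j})\big)-tv,\qquad\lambda\in\{0,\tfrac12,1\}.
\]
Where $p_i>0$ we have $\|h_{\theta_0}y\|_\WW\le\sqrt2$. Since $h_{\theta_{t,j}}U_{t,j}=U_{t,j}h_{\theta_0}$, this gives $\|h_{\theta_{t,j}}g\|_\WW\le Ct$, and then $\|g\|_\WW\le Ct$ by (\ref{eq:supp}). Step 1 now gives $|\partial_\omega\sqrt{p_i}|\le Ct^2$ at such points. Hence $|\partial_\omega p_i|\le Ct^2\sqrt{p_i}$ everywhere. By the Cauchy--Schwarz inequality and (\ref{eq:small}),
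\[
|\partial_\omega\bar p_i|^2\le Ct^{4-D_0}\,\bar p_i\le C(i+1)^{-5/2}\,\bar p_i.
\]
Where $y_i>0$, the derivative of $1/(w(\theta)\pi(\theta))$ is at most $Ct\le C(i+1)^{1/2}$ in absolute value, while $y_i\le C(i+1)^{-9/2}$. So the $i$th term of $\zeta$ has derivative at most $C(i+1)^{-5/4}\sqrt{y_i}$ in absolute value. The differentiated series converges uniformly, and $\zeta(\cdot,g)$ is continuously differentiable. Since $\delta<1/2$, $\sum(i+1)^{-5/2}/d_i<\infty$. Another use of Cauchy--Schwarz gives $(\partial_\theta\zeta)^2\le C\sum d_iy_i$. Therefore
\begin{equation}\label{eq:energy}
\int_0^1(\partial_\theta\zeta)^2d\theta\le CJ_0\le CJ.
\end{equation}

\emph{Step 4: the dominating rule.} Let $\tilde s(g)$ be the $L_2$ projection of $s(g)-\frac\rho2\partial_\theta\zeta(\cdot,g)$ onto $\mathcal{A}$. Projection cannot raise the loss, since $\mathbb{I}\{\theta\le\cdot\}\in\mathcal{A}$. By Fubini's theorem,
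\[
\int_0^1\partial_u\zeta(u,g)\big(\Pi_g[0,u]-\mathbb{I}\{\theta\le u\}\big)du=\zeta(\theta,g)+J(g).
\]
Expanding the square and using (\ref{eq:energy}),
\[
L(\tilde s,\theta)-L(s,\theta)\le-\rho\zeta(\theta,g)-\rho J+C\rho^2J.
\]
For small $\rho$, the mean of the right side at any $(\theta^*,m)$ is at most $-\rho\,\E_mJ/2<0$. $\square$

\paragraph{Proof of Corollary \ref{cor:feasible}} Restrict $g_n$ and $g$ to $T_0$. Let $s$ be the quasi-Bayes rule in the limit experiment on $T_0$, for the prior conditioned on $T_0$. By strict convexity, the minimizer is unique and continuous in the posterior weights. Under $P_0$, $\widehat\Sigma_n$ is consistent and $Q_n(\theta)\to\infty$ in probability for $\theta\in T\setminus T_0$. Hence $s_n-s(g_n)\to0$ in probability.

Any subsequence has a further subsequence along which $(\tilde s_n,g_n)\Rightarrow(\tilde s,g)$ under $P_0$. The conditional law of $\tilde s$ given $g$ defines a randomized rule. Every mean function on $T_0$ has the form $m=\sum_{\theta\in T_0}\Sigma(\cdot,\theta)b_\theta$, and is generated by the score $f=\sum_{\theta\in T_0}b_\theta'\phi(X,\theta)$. For this score the log likelihood ratio is $\sum b_\theta'g_n(\theta)-\|m\|_\HH^2/2+o_p(1)$ (van der Vaart, 1998, Lemma 25.14). By Le Cam's third lemma, under $P_{n,f}$ the limit has $g\sim\PP_m$ and the same conditional law of $\tilde s$ given $g$.

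The loss is bounded and continuous, so $\tilde s$ is as good as $s$. By Theorem \ref{thm:finite}(a), $\tilde s=s(g)$ almost surely. Thus $\tilde s_n-s_n\to0$ in probability under $P_0$, and by contiguity under every $P_{n,f}$. $\square$

\end{document}
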